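# A short proof of asymptotic normality for marginal integration in the additive coefficient model, with a corrected centering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xue & Yang (2004) stated central limit theorems for the marginal integration estimators of the constants and component functions of an additive coefficient model. We treat both estimators by one short argument. It measures the effect of deleting a block of consecutive observations, and uses neither series expansions of inverse matrices nor U-statistics. The assumptions are theirs, including geometric $\beta$-mixing, errors with $2+\delta$ moments and the full range of bandwidths, together with three regularity conditions that justify steps taken for granted in their proofs. We obtain their rates and limit laws after subtracting a nonrandom centering term. This term is negligible, and the original statements follow, if the smoothing windows contain enough observations, or if the kernels have order two and near ties among the tuning variables are rare. Two examples show that without the term the original statements are false in general.

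*Keywords:* Absolute regularity; Efron–Stein inequality; Local polynomial; Marginal integration; Nonlinearity bias; Varying coefficient model

## 1. Introduction

Structured regression models allow a function of many variables to be estimated at the rate of a univariate smoother. One of them is the additive coefficient model of Xue & Yang (2004),

$$
Y_i=\sum_{l=1}^{d_1}\alpha_l(X_i)T_{il}+\sigma(X_i,T_i)\varepsilon_i,\qquad 
\alpha_l(x)=c_l+\sum_{s=1}^{d_2}\alpha_{ls}(x_s). \tag{1.1}
$$

They estimate $c_l$ and $\alpha_{ls}$ by averaging local least squares fits, the method known as marginal integration (Newey 1994, Tjøstheim & Auestad 1994, Linton & Nielsen 1995). Their two theorems assert asymptotic normality at the parametric and the univariate rate, respectively. Later papers on the model, such as Xue & Yang (2006) and Liu & Yang (2010), study other estimators.

The difficulty lies in the random inverse matrix in each local fit. Let $\lambda$ be the order of the number of observations in a smoothing window, and let $N^{-1/2}$ be the target rate. Replacing the matrix by its mean costs about $1/\lambda$, which is harmless when $\lambda$ is much larger than $\sqrt N$. This is the route through a uniform Bahadur representation, taken for additive models by Kong, Linton & Xia (2010). Xue & Yang allow $\lambda$ to be an arbitrarily small power of $n$. They therefore expand the inverse to arbitrarily high order, which produces von Mises statistics of arbitrarily high degree, to be bounded by an extension of an inequality of Yoshihara (1976). Delyon & Portier (2016) carry out a second order expansion of this kind for a related estimator with independent data.

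Our proof uses only that matrix inversion is locally Lipschitz. It has two main steps.

1. Deleting a short block of observations barely changes the difference between the estimator and its linear part. An inequality of Efron–Stein type then shows that this difference has variance $o(1/N)$.
2. After the neighbours in time of one observation are deleted, that observation can be integrated out. This gives the mean of the difference.

We work under the assumptions (A1)–(A7) of Xue & Yang and three conditions (C1)–(C3), which concern the innovations, the integrability of the design density and the marginal weight. The conclusions differ from theirs by a nonrandom centering term, so we do not prove their statements exactly as printed. No proof could, since the examples in section 4 satisfy all the assumptions and violate those statements. Under our conditions, a printed statement holds if and only if its centering term is $o(N^{-1/2})$.

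The ingredients have precedents. Lemma A.1 adapts the martingale proof of the inequality of Efron & Stein (1981); see Boucheron, Lugosi & Massart (2013, Chapter 3), and Chazottes & Redig (2009) for a variance bound for Markov chains. Chen, Syrgkanis & Austern (2022) derive asymptotic linearity from leave-one-out stability for independent data. Deleting neighbours in time is familiar from Burman, Chow & Nolan (1994) and Jiang, Barber, Pananjady & Xie (2026), and we compare separated blocks with independent ones as in Yu (1994). Biases of semiparametric estimators caused by small bandwidths were studied by Cattaneo, Crump & Jansson (2013) and Cattaneo & Jansson (2018).

Section 2 defines the estimators and states the theorems. Section 3 gives conditions under which the centering can be dropped, and section 4 presents the examples. The assumptions and the main proofs are in the Appendix.

## 2. The estimators

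### 2.1 The model and its identification

Let $\zeta_i=(Y_i,X_i,T_i)$, $1\le i\le n$, be stationary observations from (1.1), and put $\xi_i=\sigma(X_i,T_i)\varepsilon_i$. Note that $\xi_i$ is a function of $\zeta_i$. The components are normalized by a compactly supported weight $w\ge0$:

$$
Ew(X)=1,\qquad E\{w(X)\alpha_{ls}(X_s)\}=0. \tag{2.1}
$$

Write $X_{-s}$ for $X$ without its $s$-th coordinate. The densities of $(X,T)$, $X$ and $X_{-s}$ are $\psi$, $\varphi$ and $\varphi_{-s}$, and $S(x)=E(TT^\top\mid X=x)$. We fix a compact neighbourhood $\mathcal X$ of $\operatorname{supp}w$.

Throughout, $|\cdot|$ is the largest absolute entry, $e_l$ is the $l$-th unit vector, and $c,C$ are positive constants that may change from line to line. All kernels vanish outside $\{|y|\le R\}$. For a kernel $J$ and a diagonal bandwidth matrix $G$, we write $J_G(y)=J(G^{-1}y)/\det G$. The least squares fits below may be defined arbitrarily when their normal equations are singular.

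### 2.2 Estimators of the constants

Take a $d_2$-variate kernel $K$ and a bandwidth matrix $H$. Regress $Y_j$ on $T_j$ with weights $K_H(X_j-x)$, and call the $l$-th coefficient $\hat\alpha_l(x)$. The estimator of $c_l$ is

$$
\hat c_l=\frac{\sum_i w(X_i)\hat\alpha_l(X_i)}{\sum_i w(X_i)}.
$$

Its centering is controlled by the probability of a near tie. Put

$$
\pi_0=\sup_{i\ne j}P\{X_j\in\mathcal X,\ |H^{-1}(X_i-X_j)|\le 2R\},\qquad
\Delta_0=\frac{|H|^2+\sqrt{\pi_0}\,\log^C n}{n\det H},
$$

where $C$ is a sufficiently large constant.

**Theorem 1** *Assume (A1)–(A7), (C1) and (C2) of the Appendix. There is a nonrandom sequence $B_l=O(\Delta_0)$ such that*

$$
\sqrt n\,(\hat c_l-c_l-B_l)\xrightarrow{\mathcal L}\mathcal N(0,\sigma_l^2),
$$

*where $\sigma_l^2=E\tau_1^2+2\sum_{j>1}E\tau_1\tau_j$ and*

$$
\tau_j=w(X_j)\Big\{e_l^\top S(X_j)^{-1}T_j\xi_j+\sum_s\alpha_{ls}(X_{js})\Big\}.
$$

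The two terms of $\Delta_0$ have different origins. The first arises because an observation enters both the matrix and the right side of the normal equations. The second arises because an error may influence later regressors that fall in the same window.

### 2.3 Estimators of the functions

Fix $s$ and $x_s$, and let $\mathbf p(z)=(1,z,\dots,z^p)^\top$. Take a univariate kernel $k$ with bandwidth $h_s$, and a $(d_2-1)$-variate kernel $L$ with bandwidth matrix $G_s$. Regress $Y_j$ on $\mathbf p\{(X_{js}-x_s)/h_s\}\otimes T_j$ with weights $k_{h_s}(X_{js}-x_s)L_{G_s}(X_{j,-s}-u)$, and call the $l$-th coefficient $\tilde\alpha_l(x_s,u)$. The estimator of $\alpha_{ls}(x_s)$ is

$$
\hat\alpha_{ls}(x_s)=\frac{\sum_i w_{-s}(X_{i,-s})\tilde\alpha_l(x_s,X_{i,-s})}{\sum_i w_{-s}(X_{i,-s})}-\hat c_l .
$$

For it to have the right target, the marginal weight $w_{-s}$ should satisfy

$$
Ew_{-s}(X_{-s})=1,\qquad E\{w_{-s}(X_{-s})\alpha_l(x_s,X_{-s})\}=c_l+\alpha_{ls}(x_s). \tag{2.2}
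$$

Xue & Yang rely on (2.2), see their equation (2.5). Their choice $w_{-s}(u)=Ew(X_s,u)$ satisfies it when $X_s$ is independent of $X_{-s}$, though not in general. The choice $E\{w(X)\mid X_{-s}=u\}$ always does, by (2.1). We include (2.2) in condition (C3).

Let $\Omega=\int k\,\mathbf p\mathbf p^\top$, and let $k^*(z)=e_1^\top\Omega^{-1}\mathbf p(z)k(z)$ be the equivalent kernel. Put

$$
\pi_s=\sup_{i\ne j}E\big[k_{h_s}(X_{js}-x_s)\,1\{X_j\in\mathcal X,\ |G_s^{-1}(X_{i,-s}-X_{j,-s})|\le2R\}\big],
$$

$$
\Delta_s=\frac{|G_s|^2+\sqrt{\pi_s}\,\log^C n}{nh_s\det G_s}.
$$

**Theorem 2** *Assume (A1)–(A7) and (C1)–(C3) of the Appendix. There is a nonrandom sequence $B_{ls}=O(\Delta_s+\Delta_0)$ such that*

$$
\sqrt{nh_s}\,\big\{\hat\alpha_{ls}(x_s)-\alpha_{ls}(x_s)-h_s^{p+1}\eta_{ls}-B_{ls}\big\}\xrightarrow{\mathcal L}\mathcal N(0,\sigma_{ls}^2),
$$

*where*

$$
\eta_{ls}=\frac{\alpha_{ls}^{(p+1)}(x_s)}{(p+1)!}\int z^{p+1}k^*(z)\,dz,
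$$

$$
\sigma_{ls}^2=\int k^*(z)^2dz\iint\Big\{\frac{w_{-s}(u)\varphi_{-s}(u)}{\varphi(x_s,u)}\,e_l^\top S(x_s,u)^{-1}t\Big\}^2(\sigma^2\psi)(x_s,u,t)\,du\,dt .
$$

These are the constants (A.17) and (A.19) of Xue & Yang, with the Kronecker products multiplied out. In their (A.17), $T$ is drawn conditionally on $X=(x_s,X_{-s})$, as in their derivation of that formula.

## 3. Choice of bandwidths

From now on we treat the two estimators together, with the following notation.

| | Theorem 1 | Theorem 2 |
|---|---|---|
| averaged variable $U_j$, its dimension $d$ | $X_j,\ d_2$ | $X_{j,-s},\ d_2-1$ |
| its density $f$ and weight $v$ | $\varphi,\ w$ | $\varphi_{-s},\ w_{-s}$ |
| kernel $J$, order $q$, bandwidth matrix $G$ | $K,\ q_1,\ H$ | $L,\ q_2,\ G_s$ |
| $h,\ \pi,\ \Delta$ | $1,\ \pi_0,\ \Delta_0$ | $h_s,\ \pi_s,\ \Delta_s$ |

Set $g=|G|$, $\gamma=\det G$, $N=nh$ and $\lambda=N\gamma$. If $d=0$, read $J=f=v=\gamma=1$ and $g=0$. In both columns

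$$
\Delta=(g^2+\sqrt\pi\log^Cn)/\lambda ,
$$

and (A6) gives $\lambda\ge n^c$ and $\sqrt N g^q\to0$.

**Corollary 1** *Under the assumptions of the corresponding theorem, $\sqrt N\Delta\to0$ in each of the following cases:*

*(a) $\lambda\ge n^c\sqrt N$ for some $c>0$;*

*(b) $\pi=O(\gamma^{1-\epsilon})$ for every $\epsilon>0$, and $\sqrt Ng^2/\lambda\to0$.*

*The second requirement in (b) is automatic if $q=2$, or if $d\le4$ and the bandwidths in $G$ have the same order. If (a) or (b) holds in the first column, Theorem 1 holds with $B_l=0$. If one of them holds in each column, Theorem 2 holds with $B_{ls}=0$.*

**Proof.** Since $\varphi$ is bounded on $\mathcal X$, we have $\pi=O(1)$, which gives (a). For (b), use $\sqrt{N\pi}/\lambda=(\pi/\gamma)^{1/2}\lambda^{-1/2}$ and $\gamma\ge1/n$. The two automatic cases follow from $\sqrt Ng^q\to0$ and from $\sqrt Ng^2/\lambda=(g^4/\gamma)^{1/2}\lambda^{-1/2}$. ■

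We have $\pi=O(\gamma)$ whenever the conditional density of $U_i$ given $X_j$ is bounded uniformly in $i\ne j$. A tie bound of the kind in (b) is used, without being assumed, in the moment calculation of Lemma A.4 of Xue & Yang.

## 4. Examples

In both examples $d_1=1$ and $\sigma\equiv1$. The density $\varphi$ is a product of smooth compactly supported densities, each constant and positive on $[-2,2]$. The weight $w$ is the normalized indicator of $[-1,1]^{d_2}$, and $\mathcal X=[-2,2]^{d_2}$. The two choices of $w_{-s}$ in subsection 2.3 then coincide. With kernels as in (A1) and bandwidths as in (A6), both examples satisfy all our assumptions.

### 4.1 Independent observations

Let the observations be independent, with $\alpha_1(x)=x_1^2$. Let $X$, $T$ and $\varepsilon$ be independent, where $T$ has a smooth density supported in $[1,2]$ and $\varepsilon$ is standard normal.

**Proposition 1** *In this model, let all bandwidths in $G$ equal $g$. For Theorem 2, suppose also that $s\ne1$, $x_s=0$, $p=1$ and $\sqrt n\Delta_0\to0$. Then the centering term of the theorem equals $-\{c+o(1)\}g^2/\lambda+o(N^{-1/2})$ for some $c>0$.*

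The second requirement of Corollary 1(b) is therefore necessary here. Take $d=6$, $q=4$ and $g=N^{-1/7}$. For Theorem 2, take also $h_s=n^{-1/5}$, $q_1=8$ and all bandwidths in $H$ equal to $n^{-1/15}$. Then (A6) holds, while $\sqrt Ng^2/\lambda=N^{1/14}$. Without the centering, the normalized error in either theorem tends to $-\infty$ in probability.

### 4.2 A series with ties

Let $d_2=1$. Let $X_j$ be the stationary Markov chain that keeps its value with probability $1/2$ and is otherwise redrawn from $\varphi$. Independently of it, let the $\varepsilon_j$ be i.i.d. with variance one and a smooth even density supported in $[-2,2]$. Put $T_j=3+\varepsilon_{j-1}$ and $Y_j=\varepsilon_j$, so that $\alpha_1\equiv0$.

**Proposition 2** *In this model, let $K\ge0$ and $H=n^{\nu-1}$ with $0<\nu\le1/2$. Then $B_1\le-cn^{-\nu}$ for large $n$. In particular, $\sqrt nB_1\not\to0$.*

Thus, without a condition on ties, the exponent $1/2$ in Corollary 1(a) cannot be lowered.

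## Appendix

### A.1 Assumptions and an auxiliary lemma

The assumptions of Xue & Yang are as follows.

**(A1)** The kernels $k,K,L$ are even, Lipschitz and compactly supported, and $k$ is a probability density. The kernels $K,L$ have orders $q_1,q_2\ge2$. Order $q$ means integral one and vanishing moments of degrees $1,\dots,q-1$.

**(A2)** Each $\alpha_{ls}$ has a bounded continuous derivative of order $\max(p+1,q_1,q_2)$.

**(A3)** The sequence $(\zeta_i)$ is strictly stationary, with $\beta$-mixing coefficients $\beta(j)\le Ce^{-cj}$.

**(A4)** The $\varepsilon_i$ are i.i.d. with mean zero, variance one and a finite moment of order $2+\delta$, where we may take $0<\delta\le2$. Each $\varepsilon_i$ is independent of $(X_j,T_j)_{j\le i}$. The function $\sigma$ is bounded and Lipschitz.

**(A5)** The density $\psi$ has bounded continuous derivatives in $x$ up to order $\max(q_1,q_2)-1$. On $\operatorname{supp}w$, both $\varphi$ and the least eigenvalue of $S$ are bounded away from zero. Cramér's condition $E|T_lT_{l'}|^j\le C^jj!$ holds for all $j$.

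**(A6)** All bandwidths tend to zero. Each of $n\det H$ and $nh_s\det G_s$ is proportional to a positive power of $n$. Moreover $\sqrt n|H|^{q_1}\to0$, $h_s=O(n^{-1/(2p+3)})$ and $(nh_s\log n)^{1/2}|G_s|^{q_2}\to0$.

**(A7)** The weight $w\ge0$ is Lipschitz on its support, which is compact with nonempty interior.

We add three conditions.

**(C1)** The independence in (A4) holds jointly with the past: $\varepsilon_i$ is independent of $(\zeta_1,\dots,\zeta_{i-1},X_i,T_i)$.

**(C2)** The bounds in (A5) can be integrated in $t$: for $x\in\mathcal X$, the density $\psi$ and those derivatives are dominated by some $\bar\psi(t)$ with $\int(1+|t|^4)\bar\psi(t)\,dt<\infty$.

**(C3)** The weight $w_{-s}\ge0$ is bounded and satisfies (2.2). For $u\in\operatorname{supp}w_{-s}$, we have $(x_s,u)\in\operatorname{supp}w$ and $\varphi_{-s}(u)\le C$.

Each supports a step of the original proof. Condition (C1) gives the martingale property used in their Lemma A.9. Condition (C2), which is automatic for bounded $T$, justifies the integrations over $t$ in their Lemmas A.2 and A.5. Condition (C3) justifies their equation (2.5) and their use of density bounds at the points $(x_s,X_{i,-s})$.

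**Conventions.** Put $b=\lceil\log^2n\rceil$. In this appendix a quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Thus $\beta(b)$ is negligible. So is $P(\max_j|T_j|>\log n)$, because (A5) gives $Ee^{c|T|^2}<\infty$. We write $V\lesssim W$ if $|V|\le W\log^Cn$ outside an event of negligible probability, uniformly in all indices.

The coefficient $\beta(b)$ is the total variation distance between the joint law of a past and a future at distance $b$ and the product of their laws (Volkonskii & Rozanov 1959). By induction, successive groups of observations at distance at least $b$ have a joint law within $n\beta(b)$ of the product law. Likewise, the joint law of $\zeta_i$ and $(\zeta_j)_{|j-i|\ge b}$ is within $3\beta(b)$ of the product law.

By Hölder's inequality, such a change of law alters an expectation negligibly if the integrand has $L^{1+\delta/2}$ norm $O(n^C)$ under both laws. The same holds for discarding an event of negligible probability. Call a statistic *tame* if it is bounded by

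$$
n^C\sum_i(1+|T_i|)^2(1+|\xi_i|),
$$

with the sum over the observations on which it depends. Its $L^{2+\delta}$ norm is then $O(n^C)$ under all these laws. The statistics whose first two moments we compute below are tame. **We may therefore treat separated groups as independent, and take first and second moments in $\lesssim$ bounds, at negligible cost.** We omit negligible terms from inequalities. For example, for tame $V_j=V(\zeta_j)$ and any set of indices,

$$
\operatorname{var}\sum_jV_j\le 2bn\,EV_1^2. \tag{A.1}
$$

**Lemma A.1** *Let $F,F_1,\dots,F_n$ be tame real statistics, where $F_j$ does not depend on $\zeta_j,\dots,\zeta_{j+b-1}$. Then, up to a negligible term,*

$$
\operatorname{var}F\le\sum_{j=1}^nE(F-F_j)^2 .
$$

**Proof.** Let $Q_j=E(F\mid\zeta_1,\dots,\zeta_j)-E(F\mid\zeta_1,\dots,\zeta_{j-1})$. Then $\operatorname{var}F=\sum_jEQ_j^2$, and

$$
EQ_j^2=EQ_jF\le\tfrac12EQ_j^2+\tfrac12E(F-F_j)^2+EQ_jF_j .
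$$

Since $\|Q_j\|_{2+\delta}=O(n^C)$, in the last term we may treat $(\zeta_i)_{i\ge j+b}$ as independent of $(\zeta_i)_{i\le j}$. Integrating out the later group turns $F_j$ into a function of $\zeta_1,\dots,\zeta_{j-1}$, which is orthogonal to $Q_j$. Rearrange and sum over $j$. ■

We also use three classical results.

* *Bernstein's inequality* (Boucheron, Lugosi & Massart 2013, Chapter 2). A sum of independent centered variables, each bounded by $M$, with total variance $V$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+Mx)\}$.
* *Ibragimov's theorem* (1962). If $(\tau_j)$ is stationary, centered and geometrically strongly mixing, with $E|\tau_1|^{2+\delta}<\infty$, then $n^{-1/2}\sum_{j\le n}\tau_j$ converges in law to a centered normal, possibly degenerate. Its variance is the absolutely convergent sum of the autocovariances.
* *The martingale central limit theorem* (Hall & Heyde 1980, Corollary 3.1). Let $W_{nj}$ be martingale differences for a fixed filtration. If their conditional variances sum to $\sigma_*^2+o_p(1)$ for a constant $\sigma_*^2$, and $\sum_jE|W_{nj}|^{2+\delta}\to0$, then $\sum_jW_{nj}$ converges in law to $\mathcal N(0,\sigma_*^2)$.

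### A.2 Proofs of Theorems 1 and 2

Extend the table of section 3 as follows, with $\alpha=(\alpha_1,\dots,\alpha_{d_1})^\top$.

| | Theorem 1 | Theorem 2 |
|---|---|---|
| $\kappa_j$ | $1_{\mathcal X}(X_j)$ | $1_{\mathcal X}(X_j)\,k_h(X_{js}-x_s)$ |
| $Z_j$ | $T_j$ | $\mathbf p\{(X_{js}-x_s)/h\}\otimes T_j$ |
| $a(u),\ \hat a_l(u)$ | $\alpha(u),\ \hat\alpha_l(u)$ | $\alpha(x_s,u),\ \tilde\alpha_l(x_s,u)$ |
| $\Gamma(u)$ | $(\varphi S)(u)$ | $\Omega\otimes(\varphi S)(x_s,u)$ |
| $\eta$ | $0$ | $\eta_{ls}$ |
| $\theta$ | $\lambda^{-1/2}+g$ | $\lambda^{-1/2}+g+h$ |

For Theorem 2, let $\rho_j$ be the vector $(\alpha_{l's}(X_{js}))_{l'}$ minus its Taylor polynomial of degree $p$ about $x_s$. For Theorem 1, let $\rho_j=0$. Put $\mathcal U=\operatorname{supp}v$ and $v_i=v(U_i)$. By (A6), $\theta=O(n^{-c})$. By (A4) and (C2),

$$
E\{\kappa_j(1+\xi_j^2)\}=O(1),\qquad 0\le\kappa_j\le C/h. \tag{A.2}
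$$

For $u\in\mathcal U$ define

$$
\omega_j(u)=n^{-1}\kappa_jJ_G(U_j-u),\qquad \hat\Gamma(u)=\sum_j\omega_j(u)Z_jZ_j^\top,
$$

$$
r_j(u)=\omega_j(u)Z_j\big[\xi_j+T_j^\top\rho_j+T_j^\top\{a(U_j)-a(u)\}\big],\qquad r(u)=\sum_jr_j(u).
$$

We have $|\omega_j(u)|\le C/\lambda$. Wherever $\omega_j(u)\neq0$, we also have $|Z_j|\le C|T_j|$ and $|\rho_j|+|a(U_j)-a(u)|\le C\theta$.

For large $n$, the indicator in $\kappa_j$ does not change the weights. By additivity, the square bracket is $Y_j$ minus a linear form in $Z_j$ whose coefficients do not depend on $j$ and begin with $a(u)$. The normal equations therefore give

$$
\hat a_l(u)-a_l(u)=e_l^\top\hat\Gamma(u)^{-1}r(u). \tag{A.3}
$$

The set $\Gamma(\mathcal U)$ is compact and consists of positive definite matrices. Multiply matrix inversion by a smooth cutoff to obtain a smooth, compactly supported map $\Phi$ with $\Phi(M)=M^{-1}$ near this set. In particular, $\Phi$ is bounded and Lipschitz. For a set $I$ of deleted indices, define the row vectors

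$$
A_i^I=1\{i\notin I\}\,v_i\,e_l^\top\Phi\Big(\sum_{j\notin I}\omega_j(U_i)Z_jZ_j^\top\Big),\qquad A_i=A_i^{\emptyset}.
$$

Let $\mu=vf\,e_l^\top\Gamma^{-1}$ on $\mathcal U$, and $\mu=0$ elsewhere. This function is bounded with compact support, so $\mu_n=J_G*\mu$ converges to $\mu$ in $L^1(du)$ and $L^2(du)$. The averaged error and its linear part are

$$
D=\frac1n\sum_iA_i\,r(U_i),\qquad \Lambda_n=\frac1n\sum_j\kappa_j\mu_n(U_j)Z_j\xi_j .
$$

We first record the consistency of the kernel averages involved.

**Lemma A.2** *Uniformly in the free indices and in sets $I$ with at most $2b$ elements,*

$$
\hat\Gamma(U_i)-\Gamma(U_i)\lesssim\theta\quad\text{and}\quad\sum_j|\omega_j(U_i)|\lesssim1\qquad\text{when }U_i\in\mathcal U, \tag{A.4}
$$

$$
\frac1n\sum_iv_i|J_G(U_j-U_i)|\lesssim1,\qquad \frac1n\sum_iA_i^IJ_G(U_j-U_i)-\mu_n(U_j)\lesssim\theta, \tag{A.5}
$$

$$
E\{v_i|r(U_i)|^2\}\lesssim\theta^2. \tag{A.6}
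$$

**Proof.** Fix $u$ and consider the four sums

$$
\hat\Gamma(u),\qquad\sum_j|\omega_j(u)|,\qquad\frac1n\sum_jv_j|J_G(u-U_j)|,\qquad\frac1n\sum_jv_je_l^\top\Gamma(U_j)^{-1}J_G(u-U_j),
$$

with $u\in\mathcal U$ in the first two. By a change of variables, their means are $\Gamma(u)+O(\theta)$, $O(1)$, $O(1)$ and $\mu_n(u)$, and each term has expected absolute value $O(1/n)$.

Truncate the $T_j$ at $\log n$, at negligible cost. Each term is then at most $C\lambda^{-1}\log^2n$, so the sum of their variances has a bound of the same form. Split each sum into the $b$ residue classes modulo $b$. Within a class the terms may be treated as independent. Bernstein's inequality with $x=\lambda^{-1/2}\log^2n$ shows that each of the four sums differs from its mean by $\lesssim\lambda^{-1/2}$.

Deleting up to $2b$ terms changes a sum by $\lesssim1/\lambda$, simultaneously for all $u$. To substitute $u=U_i$, delete the terms with $|j-i|<b$, treat the others as independent of $U_i$, and restore the deleted terms. This proves (A.4) and the first part of (A.5). It also gives

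$$
A_i^I-v_ie_l^\top\Gamma(U_i)^{-1}\lesssim\theta v_i\qquad(i\notin I),
$$

so the bounds for the third and fourth sums yield the second part of (A.5).

For fixed $u\in\mathcal U$, we have $nEr_j(u)=O(\theta)$ and $nE|r_j(u)|^2=O(1/\lambda)$. By (A.1), the sum of the $r_j(u)$ over $|j-i|\ge b$ has second moment $\lesssim\theta^2$, and we may again substitute $u=U_i$. Each of the fewer than $2b$ remaining terms satisfies $E\sup_{u\in\mathcal U}|r_j(u)|^2=O(\lambda^{-2})$. This proves (A.6). ■

Since $\Phi$ is bounded and Lipschitz, the effect of a deletion on $A_i$ satisfies

$$
A_i-A_i^I\lesssim\sum_{j\in I}P_{ij},\qquad\text{where }P_{ij}=v_i\big(1\{i=j\}+|\omega_j(U_i)|\big). \tag{A.7}
$$

The next two lemmas both rest on this bound.

**Lemma A.3** *We have $\operatorname{var}(D-\Lambda_n)\lesssim\theta^2/N$. In particular, this variance is $o(1/N)$.*

**Proof.** Let $F=D-\Lambda_n$, and let $F^I$ be obtained by deleting the indices in $I$ from every sum. Then

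$$
F-F^I=\frac1n\sum_i(A_i-A_i^I)r(U_i)+\sum_{j\in I}\Big\{\frac1n\sum_iA_i^Ir_j(U_i)-\frac{\kappa_j}n\mu_n(U_j)Z_j\xi_j\Big\}.
$$

If $I$ has at most $b$ elements, apply (A.7) to the first sum and (A.5) to the braces:

$$
F-F^I\lesssim\frac1n\sum_{j\in I}\Big\{\sum_iP_{ij}|r(U_i)|+\theta\kappa_j(1+|\xi_j|)\Big\}.
$$

By (A.4) and (A.5), $\sum_jP_{ij}\lesssim v_i$ and $\sum_iP_{ij}\lesssim1+\kappa_j\lesssim1/h$. The Cauchy–Schwarz inequality gives

$$
\sum_j\Big\{\sum_iP_{ij}|r(U_i)|\Big\}^2\lesssim\frac1h\sum_{i,j}P_{ij}|r(U_i)|^2\lesssim\frac1h\sum_iv_i|r(U_i)|^2 .
$$

Now use Lemma A.1, deleting in turn the blocks $\{j,\dots,j+b-1\}\cap\{1,\dots,n\}$. Each block has at most $b$ indices, and each index lies in at most $b$ blocks. Hence, by (A.6) and (A.2),

$$
\operatorname{var}F\lesssim\frac{b^2}{n^2}\Big[\frac1h\sum_iE\{v_i|r(U_i)|^2\}+\theta^2\sum_jE\{\kappa_j^2(1+\xi_j^2)\}\Big]\lesssim\frac{\theta^2}{nh}.\qquad■
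$$

**Lemma A.4** *We have $ED=h^{p+1}\eta+B+o(N^{-1/2})$ for a nonrandom sequence $B=O(\Delta)$.*

**Proof.** Let $I_j=\{j':0<|j'-j|<b\}$. In $D=n^{-1}\sum_{i,j}A_ir_j(U_i)$, we first replace $A_i$ by $A_i^{I_j}$. The support of $J$ and (A.5) give

$$
\frac1n\sum_iP_{ij'}|J_G(U_j-U_i)|\lesssim\frac1\lambda\,1\{|G^{-1}(U_{j'}-U_j)|\le2R\}.
$$

By (A.7), the replacement therefore changes $D$ by

$$
\lesssim\frac1{n\lambda}\sum_j\sum_{j'\in I_j}\kappa_j(1+|\xi_j|)\,1\{|G^{-1}(U_{j'}-U_j)|\le2R\}.
$$

By (A.2) and the Cauchy–Schwarz inequality with weight $\kappa_j$, this has mean $\lesssim\sqrt\pi/\lambda$.

It remains to find the mean of $n^{-1}\sum_{i,j}A_i^{I_j}r_j(U_i)$. The $(i,j)$ term involves only $\zeta_j$ and observations at distance at least $b$ from $j$, which we may treat as independent of $\zeta_j$. We take the three parts of $r_j$ in turn.

*The error $\xi_j$.* Its coefficient depends on $\zeta_j$ only through $(X_j,T_j)$, and $E(\xi_j\mid X_j,T_j)=0$. The contribution is negligible.

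*The remainder $\rho_j$.* This part occurs only for Theorem 2. By (A.5) it contributes

$$
E\{\kappa_1\mu_n(U_1)Z_1T_1^\top\rho_1\}+o(h^{p+1}).
$$

Substitute $X_{1s}=x_s+hz$. Uniformly in $|z|\le R$, the entries of $\rho_1$ are $(hz)^{p+1}\alpha_{l's}^{(p+1)}(x_s)/(p+1)!+o(h^{p+1})$. By (C2) and the convergence of $\mu_n$ in $L^1$, we may replace $\mu_n$ by $\mu$ and evaluate $\psi$ at $x_s$. Since

$$
k(z)\,\mu(u)\int\{\mathbf p(z)\otimes t\}\,t^\top\psi(x_s,u,t)\,dt=v(u)f(u)k^*(z)\,e_l^\top
$$

and $\int vf=1$, the contribution is $h^{p+1}\eta+o(h^{p+1})$. By (A6), $h^{p+1}=O(N^{-1/2})$.

*The difference $a(U_j)-a(U_i)$.* This vanishes for $i=j$. For $|i-j|\ge b$, condition on the distant observations. This fixes $u=U_i$ and $M=\sum_{|j'-j|\ge b}\omega_{j'}(u)Z_{j'}Z_{j'}^\top$. The contribution is $n^{-2}\sum_{|i-j|\ge b}E(v_i\Xi)$, where

$$
\Xi=\iiint e_l^\top\Phi\big\{M+\lambda^{-1}k(z)J(y)ZZ^\top\big\}\,k(z)J(y)\,Z\,t^\top\chi(Gy)\,dy\,dz\,dt, \tag{A.8}
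$$

$$
Z=\mathbf p(z)\otimes t,\qquad\chi(y)=\{a(u+y)-a(u)\}\,\psi(x_s+hz,u+y,t).
$$

For Theorem 1, omit $z$, $k(z)$ and the argument $x_s+hz$, and take $Z=t$.

Because its first factor vanishes at $y=0$, the function $\chi(y)$ is a polynomial with terms of degrees $1,\dots,q-1$, plus $O\{|y|^q\bar\psi(t)\}$. It is also a linear function plus $O\{|y|^2\bar\psi(t)\}$.

Split $\Phi\{\cdots\}$ in (A.8) into $\Phi(M)$ and an increment. The part with $\Phi(M)$ is $O(g^q)=o(N^{-1/2})$, since $J$ has order $q$. The increment is $O(|t|^2/\lambda)$ and is even in $y$, so the linear part of $\chi$ integrates to zero against it. What remains is $O(g^2/\lambda)$. These bounds are uniform in $M$ and $u\in\mathcal U$, which completes the proof. ■

Let $\Lambda$ be $\Lambda_n$ with $\mu$ in place of $\mu_n$. By (C1), both are sums of martingale differences for the filtration generated by $(\zeta_1,\dots,\zeta_j,X_{j+1},T_{j+1})$. Orthogonality and (C2) give

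$$
N\,E(\Lambda_n-\Lambda)^2\le C\int|\mu_n-\mu|^2\to0 .
$$

Lemmas A.3 and A.4 now show that $D=\Lambda+h^{p+1}\eta+B+o_p(N^{-1/2})$. In particular, $D=o_p(1)$.

By (A.3) and (A.4), $D=n^{-1}\sum_iv_i\{\hat a_l(U_i)-a_l(U_i)\}$ with probability tending to one. By Ibragimov's theorem, $n^{-1}\sum_iv_i=1+O_p(n^{-1/2})$. Dividing an $o_p(1)$ quantity by this average changes it by $o_p(n^{-1/2})$. With $\bar a=E\{v_1a_l(U_1)\}$, we conclude that

$$
\frac{\sum_iv_i\hat a_l(U_i)}{\sum_iv_i}-\bar a-h^{p+1}\eta-B=\Lambda+\frac1n\sum_iv_i\{a_l(U_i)-\bar a\}+o_p(N^{-1/2}). \tag{A.9}
$$

#### A.2.1 Proof of Theorem 1

Here $\bar a=c_l$ by (2.1), and the right side of (A.9) is $n^{-1}\sum_j\tau_j+o_p(n^{-1/2})$. The $\tau_j$ are centered functions of $\zeta_j$ with $2+\delta$ moments, and $\beta$-mixing implies strong mixing at the same rate. Ibragimov's theorem gives the result with $B_l=B$. ■

#### A.2.2 Proof of Theorem 2

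Here $\bar a=c_l+\alpha_{ls}(x_s)$ by (2.2). The last average in (A.9) and $\hat c_l-c_l-B_l$ are both $O_p(n^{-1/2})=o_p(N^{-1/2})$. Put $B_{ls}=B-B_l$. It remains to find the limit of

$$
\sqrt N\Lambda=\sum_jW_{nj},\qquad W_{nj}=\sqrt{h/n}\;\kappa_j\mu(U_j)Z_j\xi_j .
$$

The conditional variances sum to

$$
\frac hn\sum_j\{\kappa_j\mu(U_j)Z_j\sigma(X_j,T_j)\}^2 .
$$

The mean of this sum tends to $\sigma_{ls}^2$, by the substitution $X_{js}=x_s+hz$ and dominated convergence. By (C2), $E|\kappa_jZ_j|^m=O(h^{1-m})$ for $1\le m\le4$. Hence the sum has variance $O(b/N)$ by (A.1), and $\sum_jE|W_{nj}|^{2+\delta}=O(N^{-\delta/2})$. The martingale central limit theorem applies. ■

### A.3 Proofs for the examples

In both examples $\eta=0$ and $\rho_j=0$, and the centering term is $ED+o(N^{-1/2})$.

**Proof of Proposition 1.** Independence gives $\pi=O(\gamma)$. In the proof of Lemma A.4, only the increment of $\Phi$ in (A.8) can then contribute more than $o(N^{-1/2})$.

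On $\mathcal X$ the density is a function $\psi(t)$ of $t$ alone, so $\chi(Gy)=(2u_1gy_1+g^2y_1^2)\psi(t)$. The matrix $\Gamma$ is constant and diagonal, and $M-\Gamma\lesssim\theta$. Outside an event of negligible probability, the increment is therefore

$$
-\lambda^{-1}k(z)J(y)\{\Gamma^{-1}ZZ^\top\Gamma^{-1}+o(1)\}.
$$

The linear part of $\chi$ integrates to zero, as before, and $e_1^\top\Gamma^{-1}Z=t/\Gamma_{11}$. Thus the increment contributes

$$
-\frac{g^2}\lambda\Big\{\int y_1^2J(y)^2dy\iint k(z)^2\,\frac{t^2}{\Gamma_{11}}\,Z^\top\Gamma^{-1}Z\,\psi(t)\,dz\,dt+o(1)\Big\}
$$

to $\Xi$. The integrals are positive and $Ev_i=1$, which proves the claim. ■

**Proof of Proposition 2.** Here

$$
D=\frac1n\sum_{i,j}v_i\,\Phi\{\hat\Gamma(U_i)\}\,\omega_j(U_i)T_j\varepsilon_j .
$$

The terms with $j=n$ have mean zero. For $j<n$, write $\hat\Gamma(U_i)=M+\omega_{j+1}(U_i)(3+\varepsilon_j)^2$, where $M$ does not involve $\varepsilon_j$. Expand $\Phi$ about $M$ and integrate out $\varepsilon_j$, using $E\{\varepsilon_j(3+\varepsilon_j)^2\}=6$. The $(i,j)$ term becomes

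$$
v_i\,\omega_j(U_i)\,\omega_{j+1}(U_i)\,T_j\{6\Phi'(M)+O(1/\lambda)\}.
$$

By (A.4), the braces are at most $-c$ outside an event of negligible probability. The other factors are nonnegative, and $T_j\ge1$.

For $|i-j|>b$, treat $U_i$ as independent of $(U_j,U_{j+1})$. Given $U_j$, we have $U_{j+1}=U_j$ with probability $1/2$, so

$$
E\{v_i\,\omega_j(U_i)\,\omega_{j+1}(U_i)\}\ge c/(n\lambda).
$$

Summing gives $ED\le-c/\lambda=-cn^{-\nu}$. ■
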